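\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\TV{{\rm TV}}
\def\Poi{{\rm Poi}}
\def\Bin{{\rm Bin}}

\begin{document}

\begin{center}
{\Large\bf Counting the uncounted when they die in groups:\\
How short can a confidence interval be?}\\[0.8em]
{\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Confidence intervals for a population size $N$, based on $k$ overlapping lists, usually treat persons as independent. Victims of mass violence are often killed, and reported, in groups. We determine how far the root-$N$ intervals of Hjort (2026) can be extended to such data. The lists are assumed independent, each with one inclusion probability for all persons, but dependence is arbitrary inside unobserved groups of at most $m=o(N)$ persons. Fix $k$ and a level $1-\alpha\ge0.95$, and let the inclusion probabilities range over a box bounded away from 0 and 1. The best median length that a valid interval can guarantee {\it when the persons are in fact independent} is then of order $\sqrt{Nm}$ for two lists, and $\sqrt N+m$ for three or more. For $k\ge3$ and $1\ll m\ll\sqrt N$ it is of order $\sqrt N\alpha^{-1/\nu}$, where $\nu=2^k-k-2$. With no bound on the groups, but equal inclusion probabilities given the list sizes, the largest Petersen estimate yields a finite-sample upper limit. In large samples of independent persons, the greatest confidence with which $h$ times the true total can then be ruled out is exactly $1-h^{1-k}$, for $h=2,3,\ldots$.
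\end{abstract}

\section{Are 47,803 victims 47,803 independent observations?}

Hjort (2026) analyses three lists of people killed in Guatemala in 1978--1995, with 47,803 names between them. Write $n_T$ for the number of persons found on all the lists in a set $T$. His Venn diagram amounts to
\begin{gather*}
n_1=20{,}925,\quad n_2=24{,}897,\quad n_3=8{,}242,\\
n_{12}=4{,}336,\quad n_{13}=1{,}027,\quad n_{23}=1{,}291,\quad n_{123}=393.
\end{gather*}
A multinomial model with independent lists, and a Wilks theorem for the unknown total $N$, give him the 95 percent interval $[135{,}794,\ 141{,}453]$. The pairwise estimates disagree, however, and the Pearson statistic is 487. He reads this as dependence between the lists, and moves to larger multinomial models, with intervals of about the same length.

All these models take the {\it persons} to be independent. But the Commission for Historical Clarification (1999) documented hundreds of massacres, and a witness to a massacre may report many names at once. This matters even if the lists are independent. Were the victims to come in groups of 160, each recorded wholly or not at all, the Pearson statistic would behave like $160\chi^2_3$, and 487 would be an ordinary value.

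The difficulty is well known. Cowan and Malec (1986) model two sources with observations clustered in households. Anderson et al.\ (1994) use a common variance inflation factor. Bischof et al.\ (2020) and Theodoro (2026) study grouped detections by simulation, and the latter repairs coverage using the dispersion between replicate tables. The robust intervals of Sun et al.\ (2020) address dependence between lists, which is a different matter. We know of no earlier optimality theory for dependence of unknown form between persons, with a single Venn diagram as data.

It is no surprise that groups of size $m$ can raise standard errors from order $\sqrt N$ to order $\sqrt{Nm}$. Our question, in the spirit of Low (1997), is whether an interval that guards against such groups must be that long even when they are absent. With two lists it must. With three, the order $\sqrt N$ can be kept for groups of size up to order $\sqrt N$, and no further. Section 2 constructs the intervals, Section 3 proves the matching lower bounds, and Section 4 treats groups of unbounded size.

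\section{Theory for independent lists with unobserved groups}

Let $X_{ia}$ indicate that person $a\le N$ is on list $i\le k$. A law belongs to the class $\mathcal G_m$ if the persons can be partitioned into groups of size at most $m$ so that
\begin{itemize}
\item the vectors $(X_{ia}\colon a\text{ in the group})$, one for each list and each group, are independent;
\item $P(X_{ia}=1)=p_i\in(0,1)$ for all $a$.
\end{itemize}
We see only the Venn diagram without its null cell, or equivalently the $n_T$ for $T\ne\emptyset$. The class $\mathcal G_1$ is Hjort's independence model, and we write $P_{N,p}$ for its law of the diagram. Put $p_T=\prod_{i\in T}p_i$ and $p_0=\prod_i(1-p_i)$. There are $d=2^k-k-1$ sets of two or more lists, and $\nu=d-1$ is the number of degrees of freedom of the Pearson statistic.

An interval $I$, computed from the diagram, is {\it honest} if $P(N\in I)\ge1-\alpha$ for every $N$, every $p$ and every law in $\mathcal G_m$. Fix a compact box $\Theta\subset(0,1)^k$ with nonempty interior. The best length available for independent persons is
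$$
L=L(N_0,m,\alpha)=\inf_{I\ {\rm honest}}\ \sup\bigl\{\text{median of $|I|$ under }P_{N,p}\colon
\tfrac12N_0\le N\le2N_0,\ p\in\Theta\bigr\}.
$$

\begin{theorem}
Fix $k\ge2$, $\Theta$ and $0<\alpha\le0.05$. Let $N_0\to\infty$, with $1\le m=o(N_0)$. Then
\begin{equation}\label{rate}
L\asymp\sqrt{N_0m}\quad\text{for }k=2,\qquad
L\asymp\sqrt{N_0}+m\quad\text{for }k\ge3,
\end{equation}
with constants depending on $k,\Theta,\alpha$. If $k\ge3$, $m\to\infty$ and $m=o(\sqrt{N_0})$, then for all large $N_0$
\begin{equation}\label{tail}
c\,\alpha^{-1/\nu}\sqrt{N_0}\le L\le C\,\alpha^{-1/\nu}\sqrt{N_0},
\end{equation}
with positive $c$ and $C$ depending only on $k$ and $\Theta$.
\end{theorem}

For the Wilks interval, the factor corresponding to $\alpha^{-1/\nu}$ is of order $\{\log(1/\alpha)\}^{1/2}$. So even where the root-$N$ rate survives growing groups, the normal tails of the confidence curve do not. The rest of this section proves the upper bounds. Numbered constants $c_j,C_j$ are positive and depend only on $k$ and $\Theta$.

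\smallskip
{\it Uncorrelated estimates from one diagram.}
We use the familiar orthogonal expansion for independent binary variables. Let $\xi_{ia}=X_{ia}/p_i-1$, and for nonempty $S$ put
$$
Z_S=\frac1N\sum_{a=1}^N\prod_{i\in S}\xi_{ia},\qquad
\sigma_S^2={\rm Var}\,Z_S,\qquad
\varepsilon=\frac{m}{Np_1\cdots p_k}.
$$
The $Z_S$ have mean zero, and they are {\it uncorrelated, whatever happens inside the groups}. Indeed, if $i$ lies in exactly one of $S$ and $S'$, each term of $Z_SZ_{S'}$ has exactly one factor from list $i$, and this factor has mean zero and is independent of the rest.

The vector $(Z_S)$ is a sum of independent zero-mean contributions, one from each group. Since $|\xi_{ia}|\le1/p_i$, their coordinates are bounded by $\varepsilon$. Since $\E\,\xi_{ia}^2\le1/p_i$, a group of size $g$ adds at most $g^2/(N^2p_S)$ to $\sigma_S^2$. Hence $\sigma_S^2\le\varepsilon$. Multiplying out $X_{ia}=p_i(1+\xi_{ia})$ gives
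\begin{equation}\label{counts}
n_T=Np_T\Bigl(1+\sum_{\emptyset\ne S\subseteq T}Z_S\Bigr).
\end{equation}

For each of the $d$ sets with $|S|\ge2$, define
$$
Y_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\log n_T.
$$
For a pair, $\exp Y_{ij}=n_in_j/n_{ij}$ is the Petersen estimate. Insert (\ref{counts}) and expand the logarithms. The coefficient of $\log N$ is 1, that of each $\log p_i$ is 0, and all linear terms but $Z_S$ cancel. Along any sequence of laws with $\varepsilon\to0$, therefore,
\begin{equation}\label{expansion}
Y_S=\log N+(-1)^{|S|+1}Z_S+O_p(\varepsilon).
\end{equation}

\smallskip
{\it The interval.}
For $k\ge3$ we now have several nearly independent estimates of $\log N$, with unknown and unequal variances. Following Ibragimov and M\"uller (2010), we treat them as a sample. Let $\bar Y$ and $s$ be their mean and standard deviation, and let $t_\beta$ be the two-sided level $\beta$ critical value of the $t_\nu$ distribution. With $n_*=n_{\{1,\ldots,k\}}$, take
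\begin{equation}\label{interval}
I=\bigl\{N\colon|\log N-\bar Y|\le t_\beta s/\sqrt d+\kappa m/n_*\bigr\}
\quad\text{if }n_*\ge\kappa m,
\end{equation}
and $I=(0,\infty)$ otherwise.

We need a theorem of Bakirov and Sz\'ekely (2006), also given as Theorem 1 of Ibragimov and M\"uller (2010). If $W_1,\ldots,W_d$ are independent zero-mean normals, with $d\ge2$ and variances not all zero, then their $t$ statistic exceeds $t_\beta$ in absolute value with probability at most $\beta$, for every $\beta\le0.08$.

Take $\beta=\alpha/2$. We claim that some $\kappa=\kappa(k,\alpha)$ makes (\ref{interval}) honest for every $m$. If not, there is a sequence of values of $m$ and laws in $\mathcal G_m$, with $\kappa\to\infty$, along which $I$ misses $N$ with probability above $\alpha$. A miss requires $n_*\ge\kappa m$, and $\E\,n_*=m/\varepsilon$, so Markov's inequality gives $\alpha\le1/(\kappa\varepsilon)$. Thus $\varepsilon\to0$, the expansion (\ref{expansion}) applies, and $m/n_*=\varepsilon\{1+o_p(1)\}$.

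Put $\sigma=\max_{|S|\ge2}\sigma_S$. If $\sigma/\varepsilon$ is bounded along a subsequence, then $\bar Y-\log N=O_p(\varepsilon)$ there. The term $\kappa m/n_*$ then drives the probability of a miss to zero, a contradiction.

So $\sigma/\varepsilon\to\infty$. Pass to a subsequence on which every $\sigma_S/\sigma$ with $|S|\ge2$ converges. The group contributions to $Z_S/\sigma$ are uniformly small. By Lindeberg's theorem and (\ref{expansion}), the variables $(Y_S-\log N)/\sigma$ converge jointly to independent zero-mean normals $W_S$, not all degenerate. The quadratic form $d\bar W^2-t_\beta^2s_W^2$ equals $(1-t_\beta^2)/d\ne0$ at every coordinate unit vector, so it vanishes at $W$ with probability zero. Hence
\begin{equation}\label{student}
\lim P\bigl(|\bar Y-\log N|>t_\beta s/\sqrt d\bigr)
=P\bigl(\sqrt d\,|\bar W|>t_\beta s_W\bigr)\le\beta.
\end{equation}
As $\beta<\alpha$, this is again a contradiction, and the claim is proved.

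\smallskip
{\it Its length.}
Let $p\in\Theta$ and $m=o(N)$. With probability tending to one, $n_*\ge Np_1\cdots p_k/2\ge\kappa m$ and $|I|\le3N(t_\beta s/\sqrt d+\kappa m/n_*)$. Also $\nu s^2\le\sum_S(Y_S-\log N)^2$. Thus $|I|=O_p(N\sigma+m)$, so the interval adjusts to the dependence actually present.

Under $P_{N,p}$ we may use (\ref{expansion}), and the bound $\sigma_S^2\le\varepsilon$, with $m=1$. Then $s\le C_1/\sqrt N$ with probability at least $3/4$ for large $N$, uniformly in $p\in\Theta$. Consequently
$$
L\le C_2\bigl(t_{\alpha/2}\sqrt{N_0}+\kappa m\bigr)
$$
for large $N_0$. Since $t_{\alpha/2}\le C_3\alpha^{-1/\nu}$, both upper bounds for $k\ge3$ follow.

For $k=2$, replace the inequality in (\ref{interval}) by $|\log N-Y_{12}|\le\kappa\sqrt{m/n_*}$. A failure of honesty along $\kappa\to\infty$ again forces $\varepsilon\to0$, and is then contradicted by $Y_{12}-\log N=O_p(\sqrt\varepsilon)$. This interval has median length $O(\sqrt{N_0m})$.

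\section{Three lower bounds}

Let $I$ be any honest interval, and let $p$ be the centre of $\Theta$. Coverage is preserved if $N$ and the law in $\mathcal G_m$ are themselves drawn at random. We choose such mixtures so that, with fair probability, the diagram looks like that of independent persons from a smaller population. Throughout, $N_0$ is large and $\TV$ is total variation distance.

\smallskip
{\it No groups.}
Under $P_{N,p}$ the number $R$ of observed persons is $\Bin(N,1-p_0)$, and the law of the diagram given $R$ is free of $N$. By unimodality, $\TV(P_{N,p},P_{N+1,p})$ is at most the largest point probability of $R$. Hence
\begin{equation}\label{tv}
\TV(P_{N,p},P_{N_0,p})\le C_4|N-N_0|/\sqrt{N_0}\quad\text{for }N\ge N_0/2.
\end{equation}
Let $j=\lfloor0.1\sqrt{N_0}/C_4\rfloor$. Under $P_{N_0,p}$, the interval contains both $N_0$ and $N_0+j$ with probability at least $0.9-2\alpha>\frac12$. This gives the standard bound
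\begin{equation}\label{first}
L\ge c_1\sqrt{N_0}.
\end{equation}

\smallskip
{\it One large group.}
Here a rare event restores the correct mean, as in Bahadur and Savage (1956). Define $\eta$ by $(1-\eta)^k=\frac12$, and fix $\delta\in(0,1)$ so small that all $p_i(1\pm\delta/\eta)$ lie in $(0,1)$.

For a {\it type} $\omega\in\{-1,1\}^k$, let $b_\omega$ be the law on the $2^k$ cells with independent inclusion probabilities $p_i(1+\delta\omega_i)$. The $b_\omega$ are tensor products of bases of $\mathbb R^2$, so they form a basis. Their average is the cell law $b$ with probabilities $p_i$. Every probability vector close enough to $b$ is therefore a mixture of them. In particular, there are $c_2\in(0,1)$ and a distribution $w$ on the types with
\begin{equation}\label{mixture}
\sum_\omega w_\omega b_\omega=(1-c_2)\,b+c_2\cdot(\text{unit mass at the null cell}).
\end{equation}

Take $N_0-\lfloor(1-c_2)m\rfloor$ independent persons and one group of $m$, so that $N=N_0+\lceil c_2m\rceil$. Draw the types of the group members independently from $w$. Each list $i$ independently draws $V_i$, equal to 1 with probability $1-\eta$ and to $-(1-\eta)/\eta$ otherwise. It then includes the members independently, one of type $\omega$ with probability $p_i(1+\delta V_i\omega_i)$. As $\E\,V_i=0$, the law given the types is in $\mathcal G_m$.

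Condition on $V_1=\cdots=V_k=1$, an event of probability $\frac12$. The interval now misses $N$ with probability at most $2\alpha$. By (\ref{mixture}), the diagram is that of
$$
N'=N_0-\lfloor(1-c_2)m\rfloor+\Bin(m,1-c_2)
$$
independent persons. Since $\E|N'-N_0|\le1+\sqrt m$, its law is within $o(1)$ of $P_{N_0,p}$, by (\ref{tv}). Under $P_{N_0,p}$, then, $I$ contains both $N_0$ and $N$ with probability at least $1-3\alpha-o(1)>\frac12$. We conclude that
\begin{equation}\label{second}
L\ge c_2m.
\end{equation}
With (\ref{first}), this proves (\ref{rate}) for $k\ge3$.

\smallskip
{\it Many groups.}
The last construction gives each of the $d$ estimates its own independent error, of relative order $\sqrt{g/N_0}$. If these errors nearly coincide, the diagram shows no trace of them. This takes $\nu$ coincidences, and hence none for two lists.

Let $g\le m$ be a positive multiple of $2^{k-1}$. For $k\ge3$ we keep $g$ fixed as $N_0$ grows, while for $k=2$ it may vary. Let $\gamma\le1/(2d)$ be a small positive constant, chosen below, and put $G=\lfloor\gamma N_0/g\rfloor$, which tends to infinity. Write $\chi_S(\omega)=\prod_{i\in S}\omega_i$.

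To each $S$ with $|S|\ge2$ attach $G$ groups of size $g$, each spread evenly over the $2^{k-1}$ types with $\chi_S(\omega)=1$. Add a $\Poi(N_0)$ number of independent persons. The total $N$ has mean $\Lambda=N_0+dGg\le1.5N_0$ and variance $N_0$. For every group, each list $i$ draws a new fair sign $V_i$, and includes the members independently with probabilities $p_i(1+\delta V_i\omega_i)$. Given $N$, this law is in $\mathcal G_m$.

Call $(V_1\omega_1,\ldots,V_k\omega_k)$ the effective type of a group member, and give the other persons uniformly random effective types. Given these, all persons are independent, and one of effective type $\omega$ has cell law $b_\omega$. Let $B_S$ be the sum of $\chi_S(V)$ over the groups attached to $S$. The $B_S$ are independent sums of $G$ fair signs. Given the signs $V$, the numbers of persons of the various effective types are independent, and distributed as
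$$
J_\omega+\Poi(2^{-k}N_0),\qquad
J_\omega=2^{-k}g\sum_{|S|\ge2}\{G+B_S\chi_S(\omega)\}.
$$

Barbour and Hall (1984) show that a sum of independent Bernoulli variables with means $q_l$ is within total variation distance $\sum q_l^2/\sum q_l$ of the Poisson law with the same mean. Passing to a limit, $j+\Poi(\lambda)$ is within $j/\lambda$ of $\Poi(j+\lambda)$. At a total cost of at most $2^kd\gamma$, we may thus replace the type counts by independent $\Poi(J_\omega+2^{-k}N_0)$ variables. The cell counts are then independent Poisson variables, and orthogonality of the $\chi_S$ gives
\begin{equation}\label{means}
\E\,n_T=p_T\Bigl(\Lambda+\sum_{S\subseteq T,\,|S|\ge2}D_S\Bigr),
\qquad D_S=g\delta^{|S|}B_S.
\end{equation}

Let $F$ be the event that
$$
\tfrac14\sqrt G\le B_{12}\le3\sqrt G
\quad\text{and}\quad
|D_S-(-1)^{|S|}D_{12}|\le\gamma\sqrt{N_0}\ \text{ for the other $\nu$ sets }S.
$$
On $F$, put $u=D_{12}/\Lambda$. It is positive and of order $\sqrt{g/N_0}\to0$. Let $Q_u$ be the law for $N'$ independent persons with inclusion probabilities $(1+u)p\in\Theta$, where $N'$ is Poisson with mean $\Lambda'=\Lambda/(1+u)$. Its cell counts are also independent Poisson variables, with
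\begin{equation}\label{meansQ}
\E\,n_T=p_T\Lambda(1+u)^{|T|-1}.
\end{equation}

For $k=2$, (\ref{means}) and (\ref{meansQ}) are identical. For $k\ge3$ they differ on $F$ by at most $d\gamma\sqrt{N_0}+O(1)$, because
$$
\sum_{S\subseteq T,\,|S|\ge2}(-1)^{|S|}=|T|-1\quad\text{and}\quad\Lambda u^2=O(1).
$$
By inclusion--exclusion, the means of each observed cell differ by at most $2^k$ times as much. Under $Q_u$ these means are at least $c_3N_0$, and the Hellinger bound gives $\TV\{\Poi(\lambda),\Poi(\lambda')\}\le|\sqrt\lambda-\sqrt{\lambda'}|$. So for every configuration of signs in $F$, the true conditional law of the diagram is within $C_5\gamma+o(1)$ of its law under $Q_u$. Fix $\gamma$, depending only on $k$ and $\Theta$, so that this is eventually at most $0.05$.

We next arrange that
\begin{equation}\label{likely}
\alpha\le0.15\,P(F).
\end{equation}
For $k=2$ this holds, since $P(F)\to\Phi(3)-\Phi(\frac14)>\frac13$. For $k\ge3$, condition on an admissible $B_{12}$. Each other $B_S/\sqrt G$ must then fall in an interval with centre within $3\delta^{2-k}$ of zero and half-length at least $\sqrt{\gamma/g}$. By independence and the central limit theorem, $P(F)\ge c_4g^{-\nu/2}$. Hence (\ref{likely}) holds if
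\begin{equation}\label{gmax}
g\le(0.15\,c_4/\alpha)^{2/\nu}.
\end{equation}

Put $\Delta=\delta^2\sqrt{\gamma N_0g}/13$. On $F$ we have $\Lambda-\Lambda'=D_{12}/(1+u)\ge3\Delta$. By Chebyshev's inequality, there is a $g_0=g_0(k,\Theta)$ such that for $g\ge g_0$ each of the events $|N-\Lambda|>\Delta$ and $|N'-\Lambda'|>\Delta$ has probability at most $0.05$. Since $N$ is independent of $F$, honesty and (\ref{likely}) give
$$
P(\sup I\ge\Lambda-\Delta\mid F)\ge1-0.15-0.05=0.8.
$$
Some configuration in $F$ therefore has $Q_u(\sup I\ge\Lambda-\Delta)\ge0.75$. Honesty also gives $Q_u(N'\in I,\ |N'-\Lambda'|\le\Delta)\ge0.9$. With $Q_u$-probability at least $0.65$ both events occur, and then $|I|\ge\Delta$ and $\frac12N_0\le N'\le2N_0$. For some fixed $N'$ in this range, the median length under $P_{N',(1+u)p}$ is thus at least $\Delta$. So
\begin{equation}\label{third}
L\ge c_5\sqrt{N_0g}.
\end{equation}

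For $k=2$, take $g$ to be the largest even number not above $m$. This proves (\ref{rate}), unless $g<g_0$, in which case $m$ is bounded and (\ref{first}) suffices. For $k\ge3$ and $m\to\infty$, take the largest multiple $g$ of $2^{k-1}$ satisfying (\ref{gmax}). This proves (\ref{tail}), unless $g<g_0$, in which case $\alpha^{-1/\nu}\le C_6$ and (\ref{first}) again suffices. The proof of Theorem 1 is complete.

\section{Groups of unbounded size}

If honesty is required for all $m$ at once, there is in general no useful upper limit. Add to $N_0$ independent persons a group of any size, which each list takes wholly or not at all. It escapes every list with probability $p_0$. Letting its size grow shows that $P_{N_0,p}(\sup I=\infty)\ge1-\alpha/p_0$. For $\alpha=0.05$ and Hjort's estimate $p_0=0.655$, this is 0.92.

The picture changes if equal inclusion probabilities hold given the list sizes. Let $\mathcal E$ be the class of laws under which the lists $A_1,\ldots,A_k$ are independent random subsets of the population, with
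$$
P(a\in A_i\mid n_i)=n_i/N\quad\text{for all $a$ and $i$}.
$$
Nothing else is assumed about dependence between persons. The class contains Hjort's independence model, and independent lists drawn by any equal-probability designs of fixed size. Let $\widehat N_{\max}=\max_{i<j}n_in_j/n_{ij}$, read as infinite if some $n_{ij}=0$.

Fix $p\in(0,1)^k$ and $\rho>1$. Let $\pi(\rho)$ be the infimum of those $\alpha$ for which there are upper limits $U$, allowed to depend on $N_0$ and $p$, such that
$$
P(N>U)\le\alpha\ \text{ throughout }\mathcal E,
\qquad P_{N_0,p}(U<\rho N_0)\to1\ \text{ as }N_0\to\infty.
$$
Thus $1-\pi(\rho)$ is the greatest confidence with which a large sample of independent persons can rule out $\rho$ times the true total.

\begin{theorem}
Let $k\ge2$ and $\rho=h+r>1$, with $h$ an integer and $0\le r<1$. For every $N$ and every law in $\mathcal E$,
\begin{equation}\label{free}
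P(N\ge\rho\widehat N_{\max})\le\frac{h+r^{k/2}}{\rho^k}.
\end{equation}
If $r=0$ or $r>\max_ip_i$, then
\begin{equation}\label{best}
\frac h{\rho^k}\le\pi(\rho)\le\frac{h+r^{k/2}}{\rho^k}.
\end{equation}
In particular, $\pi(h)=h^{1-k}$ for $h=2,3,\ldots$.
\end{theorem}

To prove (\ref{free}), condition on the list sizes, which we may take to be positive. The lists remain independent. Call possible values $A$ of $A_i$ and $A'$ of $A_j$ {\it close} if $|A\cap A'|\ge\rho n_in_j/N$. For every fixed $A$ we have $\E|A\cap A_j|=n_in_j/N$. So $A_j$ is close to $A$ with probability at most $1/\rho$, and the same holds with $i$ and $j$ exchanged.

Let $H_{ij}$ be the operator with kernel $\rho\cdot1\{A\text{ is close to }A'\}$ between the finite-dimensional $L^2$ spaces of the laws of $A_j$ and $A_i$. Its row and column means are at most 1. By the Cauchy--Schwarz inequality, its singular values $\lambda_l$ are then at most 1. Moreover
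$$
\sum_l\lambda_l^2=\rho^2P(A_i\text{ is close to }A_j)\le\rho=h+r.
$$
Since $x^{k/2}$ is increasing and convex, $\sum_l\lambda_l^k\le h+r^{k/2}$. If $N\ge\rho\widehat N_{\max}$, all pairs of lists are close, in particular those around the cycle $1,2,\ldots,k,1$. Independence, and H\"older's inequality for the Schatten norms $\|H\|_k=(\sum_l\lambda_l^k)^{1/k}$, give
$$
\rho^kP(N\ge\rho\widehat N_{\max})\le{\rm tr}(H_{12}H_{23}\cdots H_{k1})
\le\|H_{12}\|_k\cdots\|H_{k1}\|_k\le h+r^{k/2}.
$$
This is (\ref{free}). Its right side is continuous in $\rho$, and $\widehat N_{\max}/N_0\to1$ in probability under $P_{N_0,p}$. Taking $U=\rho'\widehat N_{\max}$, with $\rho'$ just below $\rho$, proves the upper bound in (\ref{best}).

For the lower bound, divide $N=\lceil\rho N_0\rceil$ persons into $h$ full regions of size $N_0$ and, if $r>0$, one remainder region. Independently, each list draws its size $n_i$ from $\Bin(N_0,p_i)$, picks a region with probability proportional to its size, and takes a simple random sample of $n_i$ persons there. If $n_i$ exceeds the size of the smallest region, the list samples from the whole population instead. By the condition on $r$, this exception has probability $o(1)$. The law is in $\mathcal E$.

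Given unexceptional sizes, all lists pick the same full region with probability $h(N_0/N)^k$. The diagram then has exactly the conditional law, given those sizes, that it has under $P_{N_0,p}$. Hence every valid upper limit satisfies
$$
\alpha\ge P(U<N)\ge h(N_0/N)^k\{P_{N_0,p}(U<\rho N_0)-o(1)\}.
$$
Letting $N_0\to\infty$ completes the proof of Theorem 2.

For three lists, the right side of (\ref{free}) is $0.0499$ at $\rho=4.4$, whereas $4/4.3^3=0.0503$. So $4.4\,\widehat N_{\max}$ is a 95 percent upper limit throughout $\mathcal E$. When all $p_i<0.3$, no such limit can stay below $4.3N_0$ with probability tending to one, however it uses the diagram.

\section{Concluding remarks}

{\it Guatemala.}
The four estimates $\exp Y_S$ are about 120,150, 167,930, 158,950 and 293,530. The Student part of (\ref{interval}), with $\beta=0.05$ and $\kappa=0$, gives about $[97{,}000,\ 318{,}000]$. This version needs no value of $m$. It is asymptotically valid if $p$ is fixed, $m=o(\sqrt N)$, and correlations within lists are nonnegative. For then $\sigma_S^2\ge N^{-1}\prod_{i\in S}(1-p_i)/p_i$, so $\sigma/\varepsilon\to\infty$ and the argument for (\ref{student}) applies. The upper limit of Section 4 is about 739,000. These figures illustrate the methods. They rest on independent lists and equal inclusion probabilities, which we do not claim for Guatemala.

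\smallskip
{\it Two lists or three.}
Hjort also mentions the two-list data from Srebrenica. Theorem 1 shows what a third list adds, beyond a smaller variance. Under its assumptions, root-$N$ intervals tolerate only bounded groups with two lists, but groups of order $\sqrt N$ with three. Any larger fixed number of lists improves the exponent $1/\nu$, and leaves that threshold where it is.

\smallskip
{\it Larger models.}
Hjort's four- and five-parameter models contain independence as a special case. An interval that is valid for their grouped versions is thus honest over $\mathcal G_m$, and our lower bounds apply to it. Our upper bounds use list independence in an essential way.

\smallskip
{\it What remains.}
The argument of Section 2 gives no numerical value for $\kappa$, and we have determined the dependence of $L$ on $\alpha$ only in the range of (\ref{tail}). Theorem 2 is exact at the integers. Between them, the two sides of (\ref{best}) differ by the factor $1+r^{k/2}/h$.

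\section*{References}

\begin{small}
\parindent0pt
\parskip3pt

Anderson, D.R., Burnham, K.P.\ and White, G.C. (1994). AIC model selection in overdispersed capture-recapture data. {\it Ecology}, {\bf 75}, 1780--1793.

Bahadur, R.R.\ and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Annals of Mathematical Statistics}, {\bf 27}, 1115--1122.

Bakirov, N.K.\ and Sz\'ekely, G.J. (2006). Student's $t$-test for Gaussian scale mixtures. {\it Journal of Mathematical Sciences}, {\bf 139}, 6497--6505.

Barbour, A.D.\ and Hall, P. (1984). On the rate of Poisson convergence. {\it Mathematical Proceedings of the Cambridge Philosophical Society}, {\bf 95}, 473--480.

Bischof, R., Dupont, P., Milleret, C., Chipperfield, J.\ and Royle, J.A. (2020). Consequences of ignoring group association in spatial capture--recapture analysis. {\it Wildlife Biology}, wlb.00649.

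Commission for Historical Clarification (1999). {\it Guatemala: Memory of Silence.} Guatemala City.

Cowan, C.D.\ and Malec, D. (1986). Capture-recapture models when both sources have clustered observations. {\it Journal of the American Statistical Association}, {\bf 81}, 347--353.

Hjort, N.L. (2026). Counting the uncounted: How many were killed in Guatemala, 1978--1995? arXiv:2606.06571.

Ibragimov, R.\ and M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. {\it Journal of Business and Economic Statistics}, {\bf 28}, 453--468.

Low, M.G. (1997). On nonparametric confidence intervals. {\it Annals of Statistics}, {\bf 25}, 2547--2554.

Sun, J., Van Baelen, L., Plettinckx, E.\ and Crawford, F.W. (2020). Dependence-robust confidence intervals for capture-recapture surveys. arXiv:2008.00127.

Theodoro, C. (2026). Estimating the agent actions that no log recorded: six conditions for capture-recapture over incomplete logs. arXiv:2611.41784.

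\end{small}

\end{document}
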